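\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\DP}{dp}
\theoremstyle{plain}
\newtheorem*{maintheorem}{Main Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of the $O(n\log n)$ Bound for Lot Sizing with a One-Breakpoint All-Units Discount and Non-Increasing Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider single-item lot sizing with one all-units discount threshold, nonnegative unit prices that do not increase over time, nonnegative linear holding costs, time-varying inventory capacities, and no setup costs. Papadopoulos (2025) gave an algorithm for $n$ periods that takes $O(n\log n)$ time and $O(n)$ space. We give a short, self-contained proof of these bounds. An undiscounted order is needed only to complete the current demand, so the regular price never has to be applied to the whole cost function. What remains is an ordinary piecewise linear function, updated by one pruning rule, that gains at most three pieces per period. Within the same bounds we recover an optimal plan and support exact $O(\log n)$-time cost queries for every inventory level of the current period.
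\end{abstract}

\section{Introduction}

A buyer who is offered a quantity discount must weigh the lower price against the cost and the limits of storage. Under an all-units discount, an order that reaches a threshold $Q$ is charged the lower price in its entirety. A larger order can then cost less than a smaller one, and the cost functions of the natural dynamic program are discontinuous.

We study the case in which prices do not increase over time and there are no setup costs. Down et al.~\cite{down} solved it in $O(n^2)$ time. Papadopoulos~\cite{p25} reduced this to $O(n\log n)$ and allowed the capacity to vary. He later reworked the method for the uncapacitated problem with arbitrary prices~\cite{p26b}. Table~\ref{tab:prior} lists these and related results. Our purpose is to give a simpler proof of the result of~\cite{p25}.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
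\hline
\textbf{Reference} & \textbf{Prices} & \textbf{Setup costs} & \textbf{Inventory} & \textbf{Time}\\
\hline
Federgruen and Lee~\cite{fl} & non-increasing & non-increasing & unbounded & $O(n^3)$\\
Down et al.~\cite{down} & non-increasing & none & bounded & $O(n^2)$\\
Papadopoulos~\cite{p25} & non-increasing & none & variable bounds & $O(n\log n)$\\
Papadopoulos~\cite{p26a} & arbitrary & none & variable bounds & $O(n^3)$\\
Papadopoulos~\cite{p26b} & arbitrary & none & unbounded & $O(n\log n)$\\
This paper & non-increasing & none & variable bounds & $O(n\log n)$\\
\hline
\end{tabular}
\caption{Lot sizing with one all-units breakpoint and linear holding costs.}
\label{tab:prior}
\end{table}

\subsection{Problem Analogy}

As in~\cite{p25}, one may picture the periods as gas stations along a road and the demands as the distances between them. We describe a state by the farthest point of the road that the fuel bought so far can reach. Driving does not change this point, and buying $Q$ units moves it forward by $Q$.

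\subsection{A brief description of the result}

Let $\DP(t,I)$ be the least cost of periods $1,\dots,t$ when period $t$ ends with inventory $I$.

\begin{maintheorem}
For the problem of Section~\ref{sec:problem}, with unit-cost exact arithmetic, $O(n\log n)$ time and $O(n)$ space suffice to
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item compute the optimal cost, an optimal plan, and $\DP(t,0)$ for every $t$;
\item maintain, for $t=1,\dots,n$ in turn, a structure that returns $\DP(t,I)$ for any feasible $I$ in $O(\log n)$ time per query.
\end{enumerate}
\end{maintheorem}

This covers the guarantees of Theorems~6.2 and~6.3 of~\cite{p25}, which concern inventories up to $2Q$, and of the two extensions that follow them. The proof of (i) does not use (ii).

The algorithms of~\cite{p25,p26b} let every stored state buy at the current regular price. Their pieces therefore have kinks, overlap, and change extent whenever that price falls, and much of the work goes into controlling this. We use the regular price in only two places: to compute one number, the cost of ending the period with no stock, and to continue the cost function past the previous capacity. The stored function is then a plain list of disjoint line segments. We need no termini, overlaps or terminus thresholds, and none of the lemmas of~\cite{p25} on the first $2Q$ states, monotone price labels, contiguity and checkpoint dominance.

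Several ingredients are borrowed. Just-in-time ordering comes from~\cite{down} and \cite[Observation~5.1]{p25}. Moving a block of states lazily in a search tree, pruning by the slope between neighbors (the ``regular MV''), and merging by a backward sweep come from~\cite{p25}. An auxiliary cost function with no upward jumps and a single crossing appears, without capacities, in \cite[Section~2.4]{p26b}; Lemmas~\ref{lem:shape} and~\ref{lem:cross} are the counterparts for our recurrence. Piecewise linear cost functions~\cite{chl} and the absorption of holding costs into prices~\cite{whk} are classical, and cumulative coordinates are used for this model in~\cite{p26a}. Part (ii) uses a kinetic tournament~\cite{bgh}. We prove everything we need except the textbook bounds for balanced search trees.

\section{Organization of the Paper}

Sections~\ref{sec:problem} and~\ref{sec:prelim} give the model and our recurrence. Section~\ref{sec:lemmas} proves four short lemmas. Section~\ref{sec:algorithm} gives the algorithm and its analysis, followed by the queries and the recovery of a plan. Section~\ref{sec:conclusion} closes the paper, and the Appendix describes the search tree.

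\section{Problem Definition}\label{sec:problem}

We are given a threshold $Q>0$. Each period $t=1,\dots,n$ has a demand $d_t\ge0$, a capacity $B(t)\ge d_t$, a holding cost $h_t\ge0$, and unit prices $p_{1,t}\ge p_{2,t}\ge0$. Both price sequences are non-increasing in $t$. An order of $x$ units costs $p_t(x)=p_{1,t}x$ if $x<Q$, and $p_t(x)=p_{2,t}x$ otherwise. With $I_0=0$, the problem is
\[
\min\ \sum_{t=1}^n\bigl(p_t(x_t)+h_tI_t\bigr)
\quad\text{subject to}\quad
x_t\ge0,\quad I_t=I_{t-1}+x_t-d_t\ge0,\quad I_{t-1}+x_t\le B(t).
\]
Stock may be left over at the end. Quantities are real; integer orders are treated in Section~\ref{sec:plan}.

\section{Preliminary Definitions}\label{sec:prelim}

Put $D_t=d_1+\dots+d_t$ and $U_t=D_{t-1}+B(t)$, with $D_0=U_0=0$. We use only that $U_t\ge D_t$, so bounds on end-of-period stock are covered too, by taking $U_t=D_t+B(t)$. Put
\[
\eta_t=h_t+\dots+h_n,\qquad a_t=p_{1,t}+\eta_t,\qquad b_t=p_{2,t}+\eta_t,\qquad a_{n+1}=b_{n+1}=\eta_{n+1}=0.
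\]
Let $c_t(x)=a_tx$ for $x<Q$ and $c_t(x)=b_tx$ for $x\ge Q$. Under these costs, \emph{the unit price never rises when an order is made larger or later}.

\begin{definition}[Plans]
A \emph{$t$-plan} is a sequence of cumulative purchases $0=X_0\le X_1\le\dots\le X_t$ with $D_s\le X_s\le U_s$ for all $s\le t$. Its cost is $\sum_{s\le t}c_s(X_s-X_{s-1})$. For $x\in[D_t,U_t]$, let $F_t(x)$ be the least cost of a $t$-plan with $X_t=x$.
\end{definition}

The least cost exists because these plans form a nonempty compact set and each $c_s$ is lower semicontinuous. Substituting $I_s=X_s-D_s$ into the holding costs gives
\begin{equation}\label{eq:convert}
\DP(t,I)=F_t(D_t+I)-\eta_{t+1}(D_t+I)-\sum_{s\le t}h_sD_s .
\end{equation}
So it suffices to work with $F_t$, and an optimal plan is a cheapest $n$-plan.

\begin{definition}[Timely steps]
The step of a plan from $y=X_{s-1}$ to $x=X_s$ is \emph{timely} if $x=\max\{y,D_s\}$, or if $y\le D_s$ and $x\ge y+Q$. A plan is timely if all its steps are.
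\end{definition}

\begin{definition}[Lists]
A \emph{list} is a finite sequence of \emph{segments} $(y_j,v_j,r_j)$ with $y_1<\dots<y_m$. It represents the function that equals $v_j+r_j(x-y_j)$ on $[y_j,y_{j+1})$, where $y_{m+1}=\infty$, and equals $+\infty$ to the left of $y_1$. We call $r_j$ a \emph{rate}, and $(y_j,v_j)$ a \emph{corner} with \emph{position} $y_j$ and \emph{height} $v_j$. Two consecutive corners form an \emph{edge}, whose \emph{slope} is $(v_{j+1}-v_j)/(y_{j+1}-y_j)$.
\end{definition}

The function may jump at a corner, so the slope of an edge need not equal a rate.

\begin{definition}[The recurrence]\label{def:rec}
We define functions $f_t$ on $[D_t,\infty)$ and numbers $z_t\le f_t(D_t)$, starting from $f_0(x)=a_1x$ and $z_0=0$. Write $\varphi_t$ for $f_t$ with its value at $D_t$ lowered to $z_t$, and let
\[
M_t(c,w)=\min\{\varphi_t(y)-cy:\ D_t\le y\le w\},\qquad \min\emptyset=+\infty .
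\]
For $t=1,\dots,n$, set
\begin{align}
g_t(x)&=b_tx+M_{t-1}\bigl(b_t,\min\{x-Q,D_t\}\bigr),\label{eq:g}\\
f_t(x)&=\begin{cases}\min\{f_{t-1}(x),g_t(x)\},&D_t\le x\le U_t,\\ f_t(U_t)+a_{t+1}(x-U_t),&x>U_t,\end{cases}\label{eq:f}\\
z_t&=\min\{f_t(D_t),\ a_tD_t+M_{t-1}(a_t,D_t)\}.\label{eq:z}
\end{align}
\end{definition}

Lemma~\ref{lem:shape} shows that these minima exist. The function $g_t$ accounts for discounted orders, and $z_t$ for an order that just completes the demand. The second line of~\eqref{eq:f} charges units that do not fit in period $t$ at the regular price of period $t+1$. This keeps the capacities from creating upward jumps.

\section{Key Properties and Lemmas}\label{sec:lemmas}

\begin{lemma}[Postponement]\label{lem:timely}
Each value $F_t(x)$ is attained by a plan whose first $t-1$ steps are timely. Moreover, some cheapest $n$-plan is timely.
\end{lemma}

\begin{proof}
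Take a plan attaining $F_t(x)$. For $s=1,\dots,t-1$ in turn, if step $s$ is not timely, lower $X_s$ to $\max\{X_{s-1},D_s\}$. The result is a plan in which step $s$ is timely and some units have passed from order $s$ to order $s+1$. Either $X_{s-1}>D_s$ and the whole order has moved, or the order was smaller than $Q$ and all its units paid $a_s$. In both cases no unit pays more than before. For the second claim, also treat step $n$ in this way and drop the surplus units.
\end{proof}

\begin{lemma}[Shape]\label{lem:shape}
For $0\le t\le n$:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $f_t$ is represented by a list whose rates are at least $b_{t+1}$. It jumps only downward, and only at positions at most $D_t+Q$.
\item For any such list and any $w\ge D_t$, the minimum $M_t(c,w)$ is attained at $w$ or at the position of a corner. If $c\le b_{t+1}$, it is attained at the position of a corner.
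\end{enumerate}
\end{lemma}

\begin{proof}
First, (a) implies (b). On each segment, $f_t(y)-cy$ is affine. If it is non-decreasing there, as it always is for $c\le b_{t+1}$, the left end is best. Otherwise the next corner or $w$, whichever comes first, is at least as good, because jumps go downward. Lowering the value at the first corner preserves the conclusion.

We prove (a) by induction; it is clear for $t=0$. By (b) for $t-1$,
\begin{equation}\label{eq:step}
g_t(x)-b_tx=\min\bigl\{\varphi_{t-1}(y)-b_ty:\ y\le\min\{x-Q,D_t\}\text{ is a corner position of }f_{t-1}\bigr\}.
\end{equation}
This is a right-continuous, non-increasing step function. It is finite from $D_{t-1}+Q$ on and constant from $D_t+Q$ on. Thus $f_{t-1}$ and $g_t$ both have rates at least $b_t$, and both jump only downward and only at positions at most $D_t+Q$. Their minimum inherits these properties. The continuation past $U_t$ adds no jump and has rate $a_{t+1}\ge b_{t+1}$.
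\end{proof}

\begin{lemma}[Single crossing]\label{lem:cross}
There is a $\theta_t\in[D_t,\infty]$ such that $\{x\ge D_t: g_t(x)\le f_{t-1}(x)\}=[\theta_t,\infty)$.
\end{lemma}

\begin{proof}
To the left of $D_{t-1}+Q$ we have $g_t=+\infty$. From there on, $g_t(x)-b_tx$ is non-increasing by~\eqref{eq:step}, while $f_{t-1}(x)-b_tx$ is non-decreasing by Lemma~\ref{lem:shape}(a). Both are right-continuous.
\end{proof}

For a list $H$, let \textsc{Prune}$(H,c)$ be the following procedure: while some edge has slope at least $c$, delete the segment that starts at its right corner.

\begin{lemma}[Pruning]\label{lem:prune}
For all $c'\le c$ and all $w$, \textsc{Prune}$(H,c)$ preserves the minimum of $v-c'y$ over the corners $(y,v)$ with $y\le w$. Afterwards, for $c'=c$, the last such corner attains it.
\end{lemma}

\begin{proof}
A corner is deleted only when its left neighbor has no larger value of $v-c'y$. At the end, $v-cy$ decreases along the list.
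\end{proof}

\section{The Algorithm}\label{sec:algorithm}

\subsection{General Overview}

The algorithm keeps one list $f$ and one number $z$.

\medskip
\noindent\textbf{Algorithm 1.} Start with $f$ equal to the single segment $(0,0,a_1)$ and with $z=0$. For $t=1,\dots,n$:
\begin{enumerate}[itemsep=2pt]
\item Transfer the segments of $f$ at positions at most $D_t$ to a list $H$. Give $f$ a new first segment at $D_t$, so that its values on $[D_t,\infty)$ are unchanged. Set the height of the first corner of $H$ to $z$.
\item \textsc{Prune}$(H,a_t)$. Set $z\gets v+a_t(D_t-y)$, where $(y,v)$ is the last corner of $H$.
\item \textsc{Prune}$(H,b_t)$. Then \emph{shift} $H$: add $(Q,b_tQ)$ to every corner and set every rate to $b_t$. Call the result $g$.
\item Set $f\gets\textsc{Merge}(f,g)$, the minimum of $f$ and $g$ on $[D_t,\infty)$. Then set $z\gets\min\{z,f(D_t)\}$.
\item Replace the segments of $f$ at positions at least $U_t$, if any, by a final segment $(U_t,f(U_t),a_{t+1})$; if there are none, append this segment.
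\end{enumerate}

\subsection{Auxiliary procedures used by Algorithm 1}\label{sec:aux}

We store each list in a balanced search tree. Each of the following \emph{list operations} then takes logarithmic time (see the Appendix): locating a position, and so evaluating the function; inserting, deleting or changing one segment; splitting; concatenating; shifting a whole list; and finding the first edge of slope at least $c$ after a given position.

To perform \textsc{Merge} we must find $\theta_t$. By Lemma~\ref{lem:cross}, two evaluations decide whether a given position is at least $\theta_t$. Test the corners of $f$ from the right until one lies before $\theta_t$. Test the corners of $g$ from the left until one lies at or after $\theta_t$. If no corner of $f$ lies before $\theta_t$, then $\theta_t=D_t$. Otherwise we now know, among the corner positions of both lists, the last one $\alpha<\theta_t$ and the first one $\beta\ge\theta_t$ (put $\beta=\infty$ if there is none). On $[\alpha,\beta)$ the function $f$ is affine and $g$ is affine or infinite, so $\theta_t$ follows in constant time.

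The result consists of the segments of $f$ at positions before $\theta_t$ and, if $\theta_t$ is finite, a new segment at $\theta_t$ that agrees with $g$, followed by the later segments of $g$. All other segments are deleted. They include all but at most two of those tested.

\subsection{Correctness of the Algorithm}\label{sec:correct}

\paragraph{The algorithm computes the recurrence.}
Suppose iteration $t$ starts with $f=f_{t-1}$ and $z=z_{t-1}$. After Step~1, the corners of $H$ are the points $(y,\varphi_{t-1}(y))$ for the corner positions $y\le D_t$ of $f_{t-1}$. Since $b_t\le a_t$, Lemma~\ref{lem:prune} and~\eqref{eq:step} show that Step~3 produces $g_t$. Hence Steps~4 and~5 produce $f_t$.

By Lemma~\ref{lem:prune}, Step~2 minimizes $\varphi_{t-1}(y)+a_t(D_t-y)$ over the same positions. By Lemma~\ref{lem:shape}(b), the only other candidate needed in~\eqref{eq:z} is $y=D_t$, when this is not a corner position. Its value is then $f_{t-1}(D_t)\ge f_t(D_t)$, so Step~4 leaves $z=z_t$.

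\paragraph{Invariant.} For $x\in[D_t,U_t]$,
\begin{equation}\label{eq:inv}
F_t(x)\ \le\ \varphi_t(x)\ \le\ \text{the cost of any timely $t$-plan ending at $x$}.
\end{equation}
This is trivial for $t=0$. Assume it for $t-1$.

For the left inequality, take any $y\in[D_{t-1},x]$ and put $\bar y=\min\{y,U_{t-1}\}$. By induction and the rate of $f_{t-1}$ past $U_{t-1}$, we have $F_{t-1}(\bar y)+a_t(y-\bar y)\le\varphi_{t-1}(y)$. Combining two purchases raises no unit price, so $c_t(x-\bar y)\le a_t(y-\bar y)+c_t(x-y)$. Therefore
\begin{equation}\label{eq:sound}
F_t(x)\le F_{t-1}(\bar y)+c_t(x-\bar y)\le\varphi_{t-1}(y)+c_t(x-y).
\end{equation}
Every candidate for $\varphi_t(x)$ in \eqref{eq:g}--\eqref{eq:z} is at least the right side of~\eqref{eq:sound} for some $y$; for the candidate $f_{t-1}(x)$, take $y=x$.

For the right inequality, let the last step of a timely plan go from $y$ to $x$. By induction the plan costs at least $\varphi_{t-1}(y)+c_t(x-y)$. If $y>D_t$, then $x=y$ and this equals $f_{t-1}(x)$. If $y\le D_t$ and $x\ge y+Q$, it is at least $g_t(x)$. Otherwise $x=D_t<y+Q$, and it is at least $z_t$. In each case it is at least $\varphi_t(x)$.

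\begin{theorem}\label{thm:correct}
For the problem of Section~\ref{sec:problem}, Algorithm~1 computes $z_t=F_t(D_t)$ for every $t$. The cost of a cheapest $n$-plan is the least of $z_n$ and the heights of the corners of $f_n$. For $t\ge1$ and $x\in[D_t,U_t]$,
\begin{equation}\label{eq:exact}
F_t(x)=\min\{a_tx+M_{t-1}(a_t,x),\ b_tx+M_{t-1}(b_t,x-Q)\}.
\end{equation}
\end{theorem}

\begin{proof}
A step of period $t$ that ends at $D_t$ is timely, so Lemma~\ref{lem:timely} and~\eqref{eq:inv} give $z_t=F_t(D_t)$. They also give $\min F_n=M_n(0,U_n)$, which is attained at a corner position by Lemma~\ref{lem:shape}(b). Since $b_t\le a_t$, the right side of~\eqref{eq:exact} is the minimum of $\varphi_{t-1}(y)+c_t(x-y)$ over $y\in[D_{t-1},x]$. This is at least $F_t(x)$ by~\eqref{eq:sound}, and at most $F_t(x)$ by Lemma~\ref{lem:timely} and~\eqref{eq:inv} for $t-1$.
\end{proof}

\subsection{Time Complexity Analysis}

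Iteration $t$ creates at most three segments, at $D_t$, $\theta_t$ and $U_t$; a shift moves segments without copying them. So at most $3n+1$ segments are ever created, and each is deleted at most once. An iteration uses $O(1)$ list operations, plus $O(1)$ for each segment it deletes. This proves the following.

\begin{theorem}\label{thm:time}
Algorithm~1 performs $O(n)$ list operations. With unit-cost exact arithmetic it takes $O(n\log n)$ time and $O(n)$ space.
\end{theorem}

With~\eqref{eq:convert}, this gives the optimal cost and all values $\DP(t,0)$.

\subsection{An extension to every inventory level}\label{sec:query}

This subsection is needed only for part (ii). The value $f_t(x)$ can exceed $F_t(x)$. For example, take $Q=10$, demands $(8,1)$, capacities $20$, no holding costs, regular prices $(10,10)$ and discounted prices $(2,1)$. Then $f_2(20)=40$, while two orders of ten units cost $30$. The main loop of~\cite{p25} also withholds the discount from states that already cover the demand, so it too misses this plan, although the stock stays below $2Q$. We obtain exact values from~\eqref{eq:exact}. To evaluate it quickly, we keep the corners that can attain its minima on a stack.

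\begin{lemma}\label{lem:stack}
With $O(n)$ pushes and $O(n\log n)$ time, we can maintain a stack of points, sorted by position, such that the following holds at the start of each iteration $s$. The entries to the right of $D_{s-1}$ are corners of $f_{s-1}$, and they include every corner there whose outgoing edge has slope at least $b_s$.
\end{lemma}

\begin{proof}
The stack starts empty. After iteration $t$, let $\lambda=\min\{\theta_t,U_t\}$, and let $\tau$ be the first period with $D_\tau\ge D_t+Q$, or $n$ if there is none. In $(D_t,\lambda)$, the lists $f_t$ and $f_{t-1}$ have the same corners. Call an edge of $f_t$ \emph{fresh} if it starts after $D_t$ and ends at or after $\lambda$. At most three fresh edges have an end at $\theta_t$ or $U_t$; the others are edges of $g_t$. Pop all entries at positions at least $\lambda$. Then push, from left to right, the left corners of those exceptional edges and of all fresh edges of slope at least $b_\tau$, skipping a corner that is already on top. The stack stays sorted, and its entries after $D_t$ are corners of $f_t$.

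Consider an edge of $f_{s-1}$ that starts at $y>D_{s-1}$ and has slope at least $b_s$. Let $t<s$ be the last iteration in which it was fresh; there is one, as $f_0$ has no edges. Since then it has not moved, and no pop has reached $y$. If it was exceptional, its left corner was put on the stack. Otherwise it came from $g_t$, so $D_{s-1}<y\le D_t+Q$. Hence $s\le\tau$ and $b_s\ge b_\tau$, and again the corner was put on the stack.

It remains to count pushes. Let an edge keep its identity when shifted. Each list operation then forms $O(1)$ edges, so there are $O(n)$ in all. Suppose a non-exceptional edge causes a push after iteration $t$. One more shift takes it beyond $D_t+Q$. It cannot then return to $H$ before iteration $\tau$, and from iteration $\tau$ on, pruning would destroy it before any shift. So each edge causes at most two such pushes.
\end{proof}

\begin{lemma}\label{lem:tournament}
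Suppose a stack of points $(y,v)$, with $y$ increasing toward the top, undergoes $O(n)$ pushes and pops while a number $c$ is lowered at most $n$ times. With $O(n\log n)$ total time and $O(n)$ space, we can find the minimum of $v-cy$ over the entries in any interval of positions in $O(\log n)$ time per query.
\end{lemma}

\begin{proof}
Put the $j$th pushed point at the $j$th leaf of a complete binary tree with $O(n)$ leaves, and blank the leaf when the point is popped. A node is \emph{closed} once all its leaves have been used. The \emph{winner} of a leaf is its point, if it has one. A closed internal node points to one child, initially the right one, and copies that child's winner. While it points right, its \emph{key} is the slope between its children's winners. This key is taken to be $+\infty$ if the right child has no winner, and $-\infty$ if only the left child has none. All other nodes have key $-\infty$. Every node stores the largest key in its subtree.

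After a push or pop, update the path to the root. After any change, while some key is at least $c$, take a lowest node with such a key, turn it to the left permanently, and update its path to the root. Each node turns at most once, so the total time is $O(n\log n)$.

We claim that at all times a closed node with no key at least $c$ in its subtree holds a minimizer of $v-cy$ among its nonblank leaves, if it has any. Use induction on height. If the node points right, the claim follows from its key. If it points left, then its left subtree was at least as good as its right subtree when it turned. This stays true, because lowering $c$ favors smaller $y$, and pops empty the right subtree before they touch the left one. Finally, binary search in the stack turns a query into a range of used leaves, which is a union of $O(\log n)$ closed subtrees.
\end{proof}

\begin{theorem}\label{thm:query}
Within the bounds of Theorem~\ref{thm:time}, Algorithm~1 can be extended so that, at the start of iteration $t$, it returns $F_t(x)$ for any $x\in[D_t,U_t]$ in $O(\log n)$ time per query.
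\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:tournament} twice to the stack of Lemma~\ref{lem:stack}, once with $c=a_t$ and once with $c=b_t$. By~\eqref{eq:exact} it suffices to compute $M_{t-1}(c,w)$ for these $c$ and for $w\ge D_{t-1}$. Evaluate $\varphi_{t-1}(y)-cy$ directly at $D_{t-1}$, at $w$, and at the last corner position not exceeding $w$. If none of these attains the minimum, then by Lemma~\ref{lem:shape}(b) another corner does. The next corner is in range and is no better, so the edge between them has slope at least $c\ge b_t$. The minimizer is therefore on the stack, and a query on $(D_{t-1},w]$ finds it.
\end{proof}

With~\eqref{eq:convert}, this proves part (ii) of the Main Theorem.

\subsection{Keeping the optimal decisions}\label{sec:plan}

Start from the position $X_n$ that attains the minimum in Theorem~\ref{thm:correct}. Given $X_t=x$, find the $y$ from which the recurrence obtained $\varphi_t(x)$:
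\begin{itemize}[nosep]
\item if $x=D_t$ and $z_t<f_t(D_t)$, it is the position used in Step~2;
\item otherwise, if $x<\theta_t$, it is $x$;
\item otherwise, $y+Q$ is the last corner position of $g_t$ not exceeding $x$.
\end{itemize}
Set $X_{t-1}=\min\{y,U_{t-1}\}$. As in~\eqref{eq:sound}, $\varphi_{t-1}(X_{t-1})+c_t(X_t-X_{t-1})\le\varphi_t(X_t)$. Summing over $t$ shows that the plan is optimal.

The first two cases need $O(1)$ stored numbers per period. For the third, log the $O(n)$ list operations and undo them in reverse order, as suggested in \cite[Section~6.6]{p25}. Only positions have to be restored, so each log entry has constant size and is undone in $O(\log n)$ time. This completes the proof of part (i).

If $Q$, the demands and the capacities are integers, then rounding every $X_t$ down gives an optimal integer plan. Indeed, for $0\le u<1$ the plans $(\lfloor X_t+u\rfloor)_t$ are feasible, keep every discounted order discounted, and average to $X$. Their average cost is thus at most the optimum, so almost all of them are optimal. For all small $u$ they equal $(\lfloor X_t\rfloor)_t$. The same argument applies to $F_t(x)$ for integer $x$.

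\section{Conclusion}\label{sec:conclusion}

For non-increasing prices, one all-units breakpoint and no setup costs, the $O(n\log n)$ bound of~\cite{p25} follows from one exchange argument, one shape invariant and a count of three new segments per period. The simplification comes from keeping the effect of regular orders in a single number and a single ray. Variable capacities then need no separate analysis.

\section*{Appendix: Data Structure Implementation}

A balanced binary search tree on $m$ items uses $O(m)$ space and supports search, insertion, deletion, splitting and concatenation in $O(\log m)$ time \cite[Chapter~4]{tarjan}. We keep one segment per node, ordered by position. A node also stores the slope of its outgoing edge ($-\infty$ for the last corner), the largest such slope in its subtree, and a shift that is pending for its descendants.

A shift is applied at the root and is passed to the children whenever a node is visited. Two pending shifts combine by adding their translations and keeping the later rate. A shift changes neither the order of the corners nor the slope of any edge. Every other update changes $O(1)$ edges, and the subtree maxima are recomputed along the visited paths. These maxima also guide a search to the first edge of slope at least $c$ after a given position. Hence every list operation of Section~\ref{sec:aux} takes $O(\log m)$ time.

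\end{document}
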